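# The Cost of Learning a Privacy-Sensitive Consumer Who Reacts to Coupons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Sankar and Sarwate showed that a retailer facing a two-state privacy-sensitive consumer should follow a threshold policy, even when coupons affect the consumer's transitions. Their policy requires the transition probabilities. We determine, up to constants depending on the costs, how much a retailer must lose by not knowing them. We assume known, distinct, noiseless costs, a consumer with inertia, and targeted coupons that never reassure the consumer. Let $T=1/(1-\beta)$ be the effective horizon. The minimax regret is $\Theta(T^{2/3})$, with no assumption on mixing times. For consumers known to change state about once every $D$ steps, where $D$ lies between a large constant and $T$, we find the minimax regret at every $D$. The curve has two peaks: it rises to $T^{3/5}$, falls to $T^{4/7}$, rises to $T^{2/3}$, and falls to $T^{1/2}$. The regret becomes linear if targeting may reassure the consumer in either state, or if there is a second Alerted level.

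**Keywords:** Privacy, partially observed Markov decision processes, restless bandits, minimax regret.

## I. Introduction

A targeted coupon is profitable when its recipient is at ease and harmful when the recipient feels watched. Huang, Sankar and Sarwate [1] model this with a consumer who moves between a Normal and an Alerted state. Only a targeted coupon reveals the state. In their coupon-dependent model, such a coupon also makes the consumer more likely to become, or remain, Alerted. They assume that the retailer knows the transition probabilities, and they leave uncertainty about them for future work.

The goal of this paper is to find how closely their optimum can be approached without that knowledge. A good retailer rarely targets an Alerted consumer and rarely neglects a Normal one. It therefore collects little data on these two situations. Yet they determine how long an Alerted consumer should be left alone.

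### A. Main Contributions

We study the two-state coupon-dependent model of [1] with known, distinct, noiseless costs. Regret is measured against the optimal policy for the true consumer, and $T=1/(1-\beta)$. Our results are as follows.

1. Suppose the retailer knows that the consumer changes state on a time scale $D$, between a large constant and $T$. We prove matching lower and upper bounds on the regret. There are four regimes, with breakpoints at $D=T^{1/5}$, $T^{2/7}$ and $T^{2/3}$.
2. Over all consumers satisfying the inertia and ordering assumptions of [1], the minimax regret is $\Theta(T^{2/3})$. The policy needs no time scale, and transition probabilities may be arbitrarily small or zero.
3. Sublinear regret is impossible if either ordering assumption is dropped, or if a second Alerted level is added.

None of the bounds has a logarithmic gap.

### B. Related Work

With known statistics, the model goes back to Ross's quality control problem [2] and is a single collapsing bandit [3].

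The closest learning result is due to Filippi, Cappé and Garivier [4]. They sense a two-state channel whose transitions do not depend on the action, and obtain regret $\tilde O(T^{2/3})$ on a restricted parameter set. Ortner et al. [5] obtain $\tilde O(\sqrt T)$ for action-independent restless bandits, with factors depending on diameters and mixing times. Other guarantees use episodic resets [6], [7], or compare against the best fixed arm [8]. We know of no earlier minimax rate for the coupon-dependent model.

For fully observed MDPs of diameter $D$, Jaksch, Ortner and Auer [9] prove an $\Omega(\sqrt{DT})$ lower bound, which becomes linear as $D$ approaches $T$. Our curve follows this rate only until $D=T^{1/5}$.

Several of our tools are standard. The lower bound uses Le Cam's two-point method [10]. The exponent $2/3$ is familiar from problems in which information must be paid for [11]. Lemma 1 is a form of reward shaping [12], and one of our policies uses elimination in the manner of [13].

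Section II gives the model, and Section III describes optimal policies. Sections IV and V treat known and unknown time scales. Section VI concludes.

## II. System Model

### A. Consumer with Coupon Dependent Transitions

At time $t$ the consumer is Normal ($N$) or Alerted ($A$). The retailer sends an untargeted coupon ($\mathsf{LP}$) or a targeted coupon ($\mathsf{HP}$). The next state is drawn from the corresponding matrix:
$$
\Lambda_{\mathsf{LP}}=\begin{pmatrix}1-a&a\\ b&1-b\end{pmatrix},\qquad
\Lambda_{\mathsf{HP}}=\begin{pmatrix}1-a'&a'\\ b'&1-b'\end{pmatrix}.
$$
In the notation of [1], $a=\lambda_{N,A}$ and $b=1-\lambda_{A,A}$, and likewise with primes.

**Modelling Assumption 1 (Inertia).** *Each of $a,a',b,b'$ is at most $1/2$.*

**Modelling Assumption 2 (Targeting never reassures).** *We have $a\le a'$ and $b'\le b$.*

Let $\Theta$ be the set of $\theta=(a,a',b,b')$ satisfying both assumptions. In [1] the last two inequalities are strict, and $a\ge b$ is also assumed. Our policies do not need these extra conditions. The hard consumers in Theorems 1 and 2 satisfy them.

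The consumers with *time scale* $D$ form the class
$$
\Theta_D=\{\theta\in\Theta:\ a',b\in[1/D,\,4/D]\}.
$$

### B. Retailer with Unknown Consumer Statistics

An $\mathsf{LP}$ coupon costs $C_L$ and reveals nothing. We call an $\mathsf{HP}$ coupon an *offer*. It costs $C_{HN}$ or $C_{HA}$ according to the state, and so reveals the state. The costs are known and satisfy $C_{HN}<C_L<C_{HA}$.

Normalize $C_{HA}-C_{HN}=1$, and put $\kappa=C_L-C_{HN}$ and $\bar\kappa=1-\kappa$. Relative to $\mathsf{LP}$, an offer saves $\kappa$ in state $N$ and loses $\bar\kappa$ in state $A$.

The interaction begins with an offer at time $0$. Policies may be randomized and history dependent. Let $V_\theta(\pi)$ be the expected savings of $\pi$, discounted by $\beta=1-1/T$, where $T\ge2$. Define
$$
\mathrm{Reg}_\theta(\pi)=\sup_{\pi'}V_\theta(\pi')-V_\theta(\pi),\qquad
\mathcal R(\mathcal C)=\inf_\pi\sup_{\theta\in\mathcal C}\mathrm{Reg}_\theta(\pi).
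$$
The last supremum also ranges over the initial state.

Constants, including those implicit in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, depend only on the costs.

## III. Optimal Waiting Times with Known Statistics

### A. Properties of the Savings Function

Put
$$
\rho=1-a-b,\qquad \nu=1-\beta\rho,\qquad \mu=1-\beta+\beta(a'+b),\qquad \omega=\bar\kappa\mu+\kappa\beta(b-b').
$$
Let $P_i$ and $I_i$ be the expected discounted numbers of $\mathsf{HP}$ and $\mathsf{LP}$ coupons sent in state $i$.

**Lemma 1.** *For any $\theta\in[0,1]^4$, $V_\theta(\pi)$ equals a quantity independent of $\pi$ minus the loss*
$$
dP_A+rI_N,\qquad\text{where } d=\omega/\mu,\quad r=\kappa\nu/\mu.
$$
*If $\theta\in\Theta$, then $\bar\kappa\le d\le1$ and $0<r\le\kappa$, and the minimum loss is $O(T\sqrt{b+1/T})$.*

*Proof.* Let $q_0$ be the indicator that the initial state is $N$. Then
$$
P_N+I_N=q_0+\beta\big[(1-a')P_N+(1-a)I_N+b'P_A+bI_A\big].
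$$
The four counts sum to $T$. Eliminating $I_A$ gives
$$
\mu P_N=q_0+\beta bT-\beta(b-b')P_A-\nu I_N.
$$
Substituting into $V_\theta(\pi)=\kappa P_N-\bar\kappa P_A$ proves the first claim. Assumption 2 gives the ranges of $d$ and $r$.

Finally, offer again immediately after finding $N$, and $n=\lceil(b+1/T)^{-1/2}\rceil$ steps after finding $A$. This gives $P_A\lesssim T/n$ and $I_N\le bnT$. ∎

### B. Structure of the Optimal Waits

Nothing is observed between offers. After each offer, a policy therefore chooses a *wait* $n\in\{1,2,\dots,\infty\}$ until the next one. If the last offer found state $i$, the next finds $N$ with probability $q^i_n$, where
$$
q^A_1=b',\qquad q^N_1=1-a',\qquad q^i_{j+1}=b+\rho q^i_j.
$$
We abbreviate $q_j=q^A_j$. On $\Theta$, the sequence $q_j$ is nondecreasing, $q^N_j$ is monotone, and $q_j\le q_j^N$.

**Lemma 2.** *Let $\theta\in\Theta$ and $a_0=\kappa/300$. There are $z,\Delta>0$ such that, with*
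$$
F_i(n)=\sum_{j=1}^{n-1}\beta^j(z-\nu q^i_j),\qquad F_i^*=\max_{1\le n\le\infty}F_i(n),\qquad \Gamma(i,n)=\Delta\big(F_i^*-F_i(n)\big),
$$
*the following hold.*

*(a) If the $k$th offer is made at time $t_k$, finds $i_k$, and is followed by the wait $n_k$, then $\mathrm{Reg}_\theta(\pi)=\mathbb E\sum_k\beta^{t_k}\Gamma(i_k,n_k)$.*

*(b) $z+\kappa F_A^*+\bar\kappa F_N^*=\omega$.*

*(c) If $a'\le a_0$, then $F_N^*=0$, so the wait $1$ is optimal at $N$.*

*(d) $\Delta\asymp1/\mu$. Every finite optimal wait $n$ at $A$ has $q_n\ge\bar\kappa\beta a'$.*

*Proof.* Let $V_i\ge0$ be the optimal future savings after an offer finds $i$. Put $w=V_A-\bar\kappa$ and $\Delta=1+V_N-V_A$. The Bellman equation is
$$
V_i=\max_n\beta^n(w+q^i_n\Delta).
$$
If $\Delta\le0$, it gives $\Delta\ge1+\beta\Delta$, which is impossible. Hence $\Delta>0$ and $V_N\ge V_A$.

Set $z=\beta b-(1-\beta)w/\Delta$. Telescoping gives
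$$
\beta^n(w+q^i_n\Delta)=\beta(w+q^i_1\Delta)+\Delta F_i(n).
$$
Thus $\Gamma$ is the Bellman gap, and summing the gaps proves (a). The two Bellman equations become
$$
\bar\kappa/\Delta=z-\beta(b-b')+F_A^*,\qquad \kappa/\Delta=\mu-z-F_N^*. \tag{1}
$$
Eliminating $\Delta$ proves (b). If $z\le0$, both $F_i^*$ vanish, contradicting (b). Hence $z>0$.

For (c), suppose that $a'\le a_0$ and $F_N^*>0$. If $q^N_j$ is nonincreasing, then $F_N$ is maximized at $\infty$. It follows that $V_N=V_A=0$ and $\kappa-a'<0$, a contradiction.

Otherwise $z>\nu(1-a')$, and (b) gives $\kappa F_A^*\le\mu-z\le2a'$. For $j\le\lceil1/(8\nu)\rceil$ we have $q_j\le3/4$, $\beta^j\ge7/16$ and $z-\nu q_j\ge\nu/8$. Thus $F_A^*\ge7/1024$, which contradicts $a'\le a_0$.

For (d), the second equation of (1) gives $\Delta\ge\kappa/\mu$. Adding the two equations and using $F_A^*\ge F_N^*$ gives $1/\Delta\ge\beta a'$. This shows $\Delta\lesssim1/\mu$ when $a'>a_0$.

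When $a'\le a_0$, insert $F_N^*=0$ and $F_A^*\ge\beta(z-b')$ into (1) to obtain $2/\Delta\ge\beta\mu$. Finally, a finite optimal wait satisfies $V_A=\beta^n(V_A-\bar\kappa+q_n\Delta)$. Hence $q_n\ge\bar\kappa/\Delta\ge\bar\kappa\beta a'$. ∎

Write $f_j=z-\nu q_j$. This sequence is nonincreasing. In terms of its positive and negative parts,
$$
\Gamma(A,n)=\Delta\Big(\sum_{j<n}\beta^jf_j^-+\sum_{j\ge n}\beta^jf_j^+\Big). \tag{2}
$$
Here and below, sums over $j$ start at $1$.

**Lemma 3.** *There is a constant $D_0$ such that the following hold for $D_0\le D\le T$, $\alpha=1/D$ and $\theta\in\Theta_D$.*

*(a) $F_N^*=0$, $\Delta\asymp D$, $z\asymp\alpha^{3/2}$, and $f_j-f_{j+1}\asymp\alpha^2$ for $j\le2D$. Optimal waits at $A$ have order $\sqrt D$.*

*(b) For $n\asymp\sqrt D$, the number $f_n$ is a positive factor of order $\sqrt\alpha$ times*
$$
\Psi_n(\theta)=\omega-\nu\Big(q_n+\kappa\sum_{j<n}\beta^j(q_n-q_j)\Big).
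$$
*Moreover, $\|\nabla\Psi_n\|\lesssim1$ and $\partial\Psi_n/\partial b'=-\kappa\beta+O(\alpha)$.*

*Proof.* We have $\mu,\nu,\omega\asymp\alpha$, and for $j\le2D$,
$$
q_{j+1}-q_j=\rho^{j-1}\big(b-(a+b)b'\big)\asymp\alpha.
$$
By Lemma 2, $F_N^*=0$, $\Delta\asymp D$ and $\Phi(z)=\omega$, where
$$
\Phi(x)=x+\kappa\sum_j\beta^j(x-\nu q_j)^+.
$$
Take $x=s\alpha^{3/2}$ with $s$ fixed and $D$ large. The sum then has order $s\sqrt D$ positive terms, so $\Phi$ has value of order $s^2\alpha$ and slope of order $s\sqrt D$. Since $\Phi$ is increasing, (a) follows. The first claim of (b) follows from $\Psi_n=\Phi(z)-\Phi(\nu q_n)$.

The bracket in $\Psi_n$ is $O(\alpha n^2)=O(1)$. Each partial derivative of $q_j$ is at most $j$ in absolute value, so the bracket has derivatives $O(D)$. Since $\partial q_j/\partial b'=\rho^{j-1}$, its derivative in $b'$ is only $O(1+\alpha n^2)=O(1)$. These estimates prove the remaining claims. ∎

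## IV. Consumers with a Known Time Scale

### A. Estimation of the Transition Probabilities

Fix an integer $M\ge2$. For each state, the first $3M$ offers that find it are followed by the waits $1,2,3,1,2,3,\dots$. We call these waits *tests*. They supply $M$ samples of each of the six probabilities
$$
q_n\quad\text{and}\quad x_n=1-q_n^N,\qquad n=1,2,3.
$$
We may draw all test outcomes in advance, independently of each other and of all other outcomes. The six empirical frequencies $\bar p$ are then defined even if testing never ends. Put
$$
Z=1+\sqrt M\max_p\big|\sqrt{\bar p}-\sqrt p\big|.
$$
The Chernoff bound gives $\Pr(Z>1+s)\le12e^{-s^2}$, so each moment of $Z$ is bounded. We write $\lesssim_Z$ for an inequality up to a constant times a fixed power of $Z$.

The estimate $\hat\theta$ minimizes $\max_p|\sqrt{\bar p}-\sqrt{p(\hat\theta)}|$ over a compact subset of $\Theta$. Hats denote quantities computed from $\hat\theta$, and $y_+$ denotes $y+1/M$.

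**Lemma 4.** *Suppose the subset contains the vector obtained from $\theta$ by replacing $b$ with $\max(b,1/M)$. Then:*

*(a) $|\sqrt{\hat p}-\sqrt p|\lesssim Z/\sqrt M$ for all six probabilities.*

*(b) If $a'+b'\le3/4$, the errors in $b,b'$ are $\lesssim_Z\sqrt{b_+/M}$, and those in $a,a'$ are $\lesssim_Z\sqrt{\mu_+/M}$.*

*(c) $|\hat q^i_n-q^i_n|\lesssim_Z n/\sqrt M$ for all $i,n$.*

*Proof.* The replacement changes each of the six probabilities by at most $2/M$. The triangle inequality gives (a).

Since $q_n\le3b$ and $x_n\le3a'$, their errors are at most $\delta_A\lesssim_Z\sqrt{b_+/M}$ and $\delta_N\lesssim_Z\sqrt{\mu_+/M}$, respectively. We have $q_1=b'$ and $x_1=a'$. The formulas for $q_2$ and $x_2$ give
$$
(1-b')(\hat b-b)-b'(\hat a-a)=O(\delta_A),\qquad (1-a')(\hat a-a)-a'(\hat b-b)=O(\delta_N).
$$
Under the hypothesis of (b), the determinant $1-a'-b'$ is at least $1/4$. Hence $|\hat b-b|\lesssim\delta_A+b\delta_N$ and $|\hat a-a|\lesssim\delta_A+\delta_N$. This proves (b), and also (c) in this case.

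Otherwise $b>1/4$, so $\rho\le3/4$. The increments $v_j=q^i_{j+1}-q^i_j$ satisfy
$$
\hat v_{j+1}-v_{j+1}=\rho(\hat v_j-v_j)+(\hat\rho-\rho)\hat v_j.
$$
Taking $j=1$ shows that $|(\hat\rho-\rho)\hat v_1|\lesssim_Z M^{-1/2}$. Since $|\hat v_j|\le|\hat v_1|$, iteration gives $|\hat v_j-v_j|\lesssim_Z M^{-1/2}$ for all $j$. Summing proves (c). ∎

### B. Minimax Regret

**Theorem 1.** *There is a constant $D_0$ such that, for $D_0\le D\le T$,*
$$
\mathcal R(\Theta_D)\asymp
\begin{cases}
T^{1/2}D^{1/2}, & D\le T^{1/5},\\
T^{2/3}D^{-1/3}, & T^{1/5}\le D\le T^{2/7},\\
T^{1/2}D^{1/4}, & T^{2/7}\le D\le T^{2/3},\\
TD^{-1/2}, & T^{2/3}\le D.
\end{cases}
$$
*The lower bound holds even if the retailer is told $a$ and $a'$.*

Appendices A and B prove the lower and upper bounds. We first explain the shape informally.

A relative error $e$ in the parameters costs up to $e/D+e^2/\sqrt D$ per step. The first term comes from choosing wrongly between two adjacent waits. The second comes from missing the best wait by many steps. Reaching accuracy $e$ through tests costs about $D/e^2$.

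Balancing the cost of tests against each of the two terms gives the two middle regimes. For small $D$, it is cheaper to compare adjacent waits by using them. For large $D$, testing costs more than it can save.

## V. Consumers with an Unknown Time Scale

### A. A Policy for All Two-State Consumers

A general consumer may leave its two states at very different rates. The retailer must then limit what it spends on searching for the Normal state.

Let $H=\lceil T^{1/3}\rceil$ and $M=H^2$, and let $C_0$ be a large integer constant. The retailer runs the tests of Section IV-A and uses the following rules.

1. If only the tests at $N$ are finished, use the wait $1$ at $N$.
2. Suppose an offer finds $A$ when only the tests at $A$ are finished. The first time this happens, let $k$ be the number of completed tests at $N$. Use the wait $n_0=\min\{H,\,2+\lfloor M/(k+1)\rfloor\}$ for $C_0M$ decisions at $A$, and the wait $H$ after that.
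3. As soon as all tests are finished, fit $\hat\theta$ over $\Theta\cap\{b\ge1/M\}$ and commit. If $\hat a'>a_0/2$, follow the optimal policy for $\hat\theta$. Otherwise use the wait $1$ at $N$, and at $A$ use a wait $\hat n\le H$ minimizing $\hat L$, where
$$
L(n)=\frac{d+r\sum_{j<n}\beta^jq_j}{W(n)},\qquad W(n)=1+\kappa\sum_{j<n}\beta^j.
$$

**Theorem 2.** *This policy has regret $O(T^{2/3})$ uniformly over $\Theta$. For large $T$, $\mathcal R(\Theta)\asymp T^{2/3}$.*

The lower bound is Theorem 1 with $D=T^{2/3}$. The upper bound is proved in Appendix C.

### B. Consumers That Cannot Be Learned

**Theorem 3.** *For large $T$, the minimax regret has order $T$ in each of the following classes.*

*(i) The class $\Theta$ with the condition $b'\le b$ removed.*

*(ii) The class $\Theta$ with the condition $a\le a'$ removed.*

*(iii) Consumers with states $N<A_1<A_2$, revealed by offers, and fixed costs $C_{HN}<C_L<C_{HA_1}<C_{HA_2}$. This holds even if both matrices have diagonal entries at least $1/2$ and stochastically increasing rows, and each $\mathsf{HP}$ row dominates the corresponding $\mathsf{LP}$ row.*

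The proof is in Appendix D.

## VI. Conclusions

For the two-state coupon-dependent consumer of [1], unknown transition probabilities cost $\Theta((1-\beta)^{-2/3})$ in the worst case. The difficulty has two peaks as the consumer's time scale grows. Both ordering assumptions are needed for uniformly sublinear regret, and the guarantee does not extend to multi-level consumers. We have not determined how the constants depend on $\kappa$. The rates under noisy cost feedback also remain open.

## Appendix A: Proof of the Lower Bound in Theorem 1

Put $\alpha=1/D$. For a small constant $c_1$, define
$$
e=c_1\min\big\{1,\ (T\alpha^{3/2})^{-1/4},\ (T\alpha^2)^{-1/3},\ (T\alpha^3)^{-1/2}\big\},\qquad \gamma=\alpha e+\sqrt\alpha\,e^2.
$$
In the four regimes of the theorem, the minimum is attained by its last, third, second and first entry, respectively. In each case $T\gamma$ has the stated order. We show that the regret is $\gtrsim T\gamma$. The implicit constants below do not depend on $c_1$.

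**Step 1: Two consumers.** Fix $a=3\alpha$, $a'=4\alpha$ and the initial state $A$. Start from $b=2\alpha$ and $b'=\alpha$, and let $m\asymp\sqrt D$ be the largest index with $f_m\ge0$. Lemma 3 gives $0\le\Psi_m\lesssim\alpha^{3/2}$. Increasing $b'$ by $O(\alpha^{3/2})$ therefore makes $\Psi_m=0$.

From this point, obtain $\theta_0$ by increasing $b'$ by $e\alpha$, and $\theta_1$ by decreasing it by $e\alpha$. In each case, adjust $b$ so that $q_m$ is unchanged. We have
$$
0\le\frac{\partial q_m}{\partial b'}\le1,\qquad \frac{\partial q_m}{\partial b}=\sum_{j<m}\rho^{m-1-j}(1-q_j)\asymp\sqrt D.
$$
Hence the adjustment exists and is $O(e\alpha^{3/2})$. Both consumers lie in $\Theta_D$. By Lemma 3(b),
$$
-f_m(\theta_0)\asymp f_m(\theta_1)\asymp e\alpha^{3/2}. \tag{3}
$$
Subscripts $0$ and $1$ on $\Gamma$, $\mathbb E$ and $\mathrm{Reg}$ refer to these two consumers.

**Step 2: Cost of a wait.** By (3) and Lemma 3(a), order $1+e\sqrt D$ indices $j\ge m$ have $f_j(\theta_1)\gtrsim e\alpha^{3/2}$. Likewise, order $1+e\sqrt D$ indices $j\le m$ have $-f_j(\theta_0)\gtrsim e\alpha^{3/2}$. Each group contributes $\gtrsim\gamma\sqrt D$ when it appears in (2). Also, $-f_j(\theta_0)\gtrsim\alpha^{3/2}$ for all $j\ge2m$. Therefore
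$$
\Gamma_1(A,n)\gtrsim\gamma n\quad(n\le m),\qquad \Gamma_0(A,n)\gtrsim\gamma\min(n,T)\quad(n>m). \tag{4}
$$
Since $q^N_j\ge1/4$ and $z\lesssim\alpha^{3/2}$, we also have
$$
\Gamma_0(N,n)\gtrsim\min(n,T)\qquad(n\ge2). \tag{5}
$$

Put $h=\min(|n-m|,D)$. For $n>m$, equation (2) and the slope of $f_j$ give $\Gamma_0(A,n)\gtrsim\alpha h(h-1)$. For $n<m$, they give $\Gamma_0(A,n)\gtrsim\alpha h^2$ unless $h\lesssim e\sqrt D$. In all cases,
$$
\alpha h^2\lesssim\Gamma_0(A,n)+e^2+\alpha. \tag{6}
$$

**Step 3: Information from a wait.** The difference $u_j=q_j(\theta_1)-q_j(\theta_0)$ satisfies
$$
|u_1|=2e\alpha,\qquad u_m=0,\qquad u_{j+1}=\rho(\theta_1)u_j+O(e\alpha^{3/2}).
$$
For $j\le m$ this gives $|u_j|\lesssim e\alpha$, and hence $|u_{j+1}-u_j|\lesssim e\alpha^{3/2}$. Summing backwards from $m$, or iterating forwards from $m$, yields $|u_n|\lesssim e\alpha^{3/2}h$.

Under both consumers, $q_n\asymp\alpha\min(n,D)$ and $q_n\le1/2$. By (6), the Kullback–Leibler divergence between the outcomes of a wait $n$ at $A$ is
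$$
\lesssim\frac{u_n^2}{q_n}\lesssim\frac{e^2\alpha\,\big(\Gamma_0(A,n)+e^2+\alpha\big)}{\min(n,D)}. \tag{7}
$$
If $n<m/2$, then (6) gives $\Gamma_0(A,n)\gtrsim1$, provided $c_1$ is small and $D_0$ is large. In that case (7) is $O(e^2\alpha\,\Gamma_0(A,n))$. At most $O(T\sqrt\alpha)$ waits with $n\ge m/2$ start before time $T$.

At $N$, a wait of $1$ has divergence zero. For a longer wait, the two values of $x_n$ differ by $O(e\alpha^{3/2}\min(n,D))$, while $x_n\asymp\alpha\min(n,D)$ and $x_n\le3/4$. By (5), the divergence is again $O(e^2\alpha\,\Gamma_0(N,n))$.

We may assume $\mathrm{Reg}_0\le T\gamma$. Consider the record of all waits starting before time $T$, together with their outcomes. Since $\beta^t\ge1/4$ for $t\le T$, the chain rule bounds its divergence by a constant times
$$
e^2\alpha\,\mathrm{Reg}_0+T\alpha^2e^2(e^2+\alpha)\lesssim T\alpha^2e^3+T\alpha^{3/2}e^4+T\alpha^3e^2\lesssim c_1^2.
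$$
For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/6$.

**Step 4: Comparison.** Assign each step $1\le t\le T$ to the wait begun by the last offer before $t$. Let $X$ and $Y$ count the steps in waits from $A$ with $n\le m$ and $n>m$, respectively.

Since $a\ge b$, the consumer is Alerted with probability at least $1/2$ at every step. By (5), waits $n\ge2$ from $N$ occupy $O(T\gamma)$ steps in expectation under $\theta_0$. Waits of $1$ from $N$ contain at most $4\alpha T$ Alerted steps in expectation. Thus $\mathbb E_0(X+Y)\ge T/3$ for large $D_0$. By (4),
$$
\mathrm{Reg}_0+\mathrm{Reg}_1\gtrsim\gamma(\mathbb E_0Y+\mathbb E_1X)\ge\gamma(T/3-T/6).\qquad∎
$$

## Appendix B: Proof of the Upper Bound in Theorem 1

The waits $1$ at $N$ and $\lceil\sqrt D\rceil$ at $A$ have loss $O(T/\sqrt D)$, as in Lemma 1. Losses are nonnegative, so this settles the last regime.

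**Testing.** In the other regimes, run the tests with some $M\ge D$. In a state whose tests finish first, use the wait $1$ if it is $N$ and the wait $2$ if it is $A$.

Finishing the tests at $N$ requires $O(1+M/D)$ returns to $N$ in expectation. Each return takes $O(D)$ offers at $A$ in expectation. By Lemma 2, $\Gamma(N,1)=0$ and $\Gamma(i,n)\lesssim1$ for $n\le3$. Testing therefore costs $O(M)$.

Fit $\hat\theta$ over $\Theta_D$ and put $e=D\|\hat\theta-\theta\|_\infty$. Lemma 4 gives $\mathbb Ee^2\lesssim D/M$.

Let $n^*$ and $\hat n$ be optimal waits at $A$ for $\theta$ and $\hat\theta$. For $\min(n^*,\hat n)\le j<\max(n^*,\hat n)$, we have $\Psi_j(\theta)\Psi_j(\hat\theta)\le0$. Lemma 3 then gives $|f_j|\lesssim e\alpha^{3/2}$ for these $j$, and $|\hat n-n^*|\le1+O(e\sqrt D)$. By (2),
$$
\Gamma(A,\hat n)\lesssim e\sqrt\alpha+e^2,\qquad \min_{|n-\hat n|\le1}\Gamma(A,n)\lesssim e^2. \tag{8}
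$$

**The middle regimes.** Commit to the waits $1$ at $N$ and $\hat n$ at $A$. The discounted number of later decisions at $A$ is $O(T\sqrt\alpha)$. The regret is therefore
$$
O\Big(M+\frac{T}{\sqrt{DM}}+\frac{T\sqrt D}{M}\Big).
$$
Take $M=\lceil T^{2/3}D^{-1/3}+T^{1/2}D^{1/4}\rceil$, which is at least $D$ when $D\le T^{2/3}$. The regret is $O(M)$, as required.

**The first regime.** Take $M=\lceil\sqrt{TD}\rceil$, and keep the three candidates $\hat n-1,\hat n,\hat n+1$. Always use the wait $1$ at $N$ after testing.

A *cycle* with candidate $n$ starts after an offer finds $A$. It uses the wait $n$ until $N$ is found, and ends when an offer next finds $A$. Let $\tau$ be its length, $R$ its discounted savings, and $Y=T(1-\beta^\tau)$. Both parts of the cycle consist of a geometric number of waits, so
$$
|R|\le Y\le\tau,\qquad \mathbb EY\asymp D,\qquad \mathbb EY^6\lesssim D^6.
$$
Put $v(n)=\mathbb ER/\mathbb EY$ and $g(n)=V_A/T-v(n)$. Repeating the cycle forever has value $Tv(n)$, so $0\le g(n)\lesssim\sqrt\alpha\,\Gamma(A,n)$. A single cycle contributes $g(n)\mathbb EY$ to the regret, discounted to its starting time.

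Let $K=T/D$ and $J=\lfloor\log_2K\rfloor$. In round $\ell=0,\dots,J$, run $2^\ell$ cycles of each remaining candidate, and compute the ratio of sample means $\hat v=\bar R/\bar Y$. Discard candidates that trail the leader by more than $w_\ell=2^{-3\ell/4}K^{1/4}$. After round $J$, use any remaining candidate forever.

Since $|\hat v|,|v|\le1$,
$$
|\hat v-v|\,\mathbb EY\le|\bar R-v\bar Y|+2|\bar Y-\mathbb EY|.
$$
Both terms are averages of independent centered variables. Hence the largest error $E_\ell$ in round $\ell$ satisfies $\mathbb EE_\ell^6\lesssim2^{-3\ell}$.

Let $g_\ell$ be the smallest value of $g$ among candidates entering round $\ell$. Then
$$
g_\ell\le g_{\ell+1}\le g_\ell+2E_\ell\mathbf 1\{2E_\ell>w_\ell\}.
$$
Using (8) for $g_0$, we obtain
$$
\mathbb Eg_{J+1}\lesssim\frac{\sqrt D}{M}+\sum_{\ell\le J}2^{-3\ell}w_\ell^{-5}\lesssim K^{-1/2}.
$$
Every candidate surviving round $\ell$ has $g\le g_\ell+w_\ell+2E_\ell$. The discounted lengths of all cycles sum to at most $T$. The total regret is therefore at most a constant times
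$$
M+D+T\,\mathbb Eg_{J+1}+\sum_{\ell<J}D2^\ell\big(w_\ell+2^{-\ell/2}\big)+T\big(w_J+2^{-J/2}\big)\lesssim\sqrt{TD}.\qquad∎
$$

## Appendix C: Proof of Theorem 2

Put $s_j=1+\rho+\dots+\rho^{j-1}$, with $s_0=0$. Then
$$
q_j=b'\rho^{j-1}+bs_{j-1}\le bs_j,\qquad \beta^js_j\le\min(j,1/\nu).
$$
Lemma 2 gives $\Delta F_i^*\lesssim1$. Consequently,
$$
\Gamma(i,n)\lesssim1\quad(n\le3),\qquad \Gamma(A,n)\lesssim1+\min(bn^2,\,bn/\mu). \tag{9}
$$
By (2), we also have $\Gamma(A,H)\lesssim1$ if some optimal wait at $A$ is at least $H$.

**Step 1: Regret before commitment.** The tests cost $O(M)$. The discounted number of offers finding $A$ before commitment is $O(M+T/H)=O(M)$.

Waits of $1$ at $N$ cost nothing if $a'\le a_0$. Otherwise each ends in an offer finding $A$ with probability at least $a_0$, so together they cost $O(M)$.

It remains to bound the waits $n_0$ and $H$. Put $B=bM$. By (9), each costs $O(1+B)$, so we may assume $B\ge1$. We may also ignore events of probability $O(\exp(-cB))$, where $c>0$ is a constant.

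Let $S$ count the tests at $A$ that end in $N$. Its mean lies in $[2B,6B]$. Let $X(l)$ count the outcomes $A$ among the first $l$ tests at $N$, extending the sequence beyond $3M$ for the analysis. Each such outcome has probability in $[a'/4,3a']$. If rule 2 is reached, then $S\le X(k)\le S+1$.

If $a'=0$, the event $S\ge B$ excludes rule 2, so suppose $a'>0$. Outside an ignorable event, Chernoff bounds give
$$
B\le S\le12B,\qquad X\big(\lfloor B/(6a')\rfloor\big)<B,\qquad X\big(\lceil200B/a'\rceil\big)>13B,
$$
and $X(3M)\le18(a'+b)M$. Hence $M/(k+1)\asymp a'/b$. It follows that $n_0\lesssim\mu/b$, and (9) shows that the waits $n_0$ cost $O(M)$ in total.

The subsequent waits $H$ cost $O(M)$ if some optimal wait is at least $H$. Otherwise Lemma 2(d) gives $b/(a+b)\ge q_H\gtrsim a'$. For $n\ge2$ we have
$$
q_n\ge b,\qquad q_n\ge\tfrac12\min\Big\{\frac b{a+b},\ b(n-1)\Big\}.
$$
Either $n_0=H$ or $n_0-1\gtrsim a'/b$. In both cases $q_{n_0}\ge c_2(a'+b)$, with $c_2$ independent of $C_0$.

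Choose $C_0>36/c_2$. Outside another ignorable event, $C_0M$ waits of length $n_0$ would produce more than $X(3M)$ returns to $N$. The tests therefore finish before the subsequent waits $H$ are reached.

**Step 2: Commitment when $\hat a'>a_0/2$.** Here $\hat\Delta\lesssim1$. Telescoping the Bellman equation of $\hat\theta$ shows that any policy satisfies
$$
V_\theta(\pi)-\sup_{\pi'}V_{\hat\theta}(\pi')=\mathbb E\sum_k\beta^{t_k}\Big[-\hat\Gamma(i_k,n_k)+\beta^{n_k}\hat\Delta\big(q^{i_k}_{n_k}-\hat q^{i_k}_{n_k}\big)\Big].
$$
Apply this to the optimal policies for $\theta$ and $\hat\theta$. Since $\sum_k\beta^{t_k+n_k}n_k\le T$, Lemma 4(c) shows that the regret is $\lesssim_Z T/\sqrt M\lesssim M$.

**Step 3: Commitment when $\hat a'\le a_0/2$.** If $a'>a_0$, Lemma 4(a) gives $Z\gtrsim\sqrt M$. The trivial bound $T$ is then $\lesssim_Z M$. Suppose from now on that $a'\le a_0$.

Lemma 2(b) and (c) give
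$$
\kappa\,\Gamma(A,n)=\Delta\mu\,W(n)\big(L(n)-z/\mu\big).
$$
For $n\le H$ we have $W(n)\asymp n$. Put $L^\circ=\min_{n\le H}L(n)$. The observation after (9) gives $L^\circ-z/\mu\lesssim1/H$. The regret after commitment is therefore
$$
\lesssim T\big(L(\hat n)-L^\circ\big)+T/H. \tag{10}
$$
Put $\sigma=br$, so that $b^2/\mu\lesssim\sigma\lesssim\mu$. For $n\le H$,
$$
1/n\lesssim L(n)\lesssim1/n+\sigma n,\qquad\text{and hence}\qquad L^\circ\lesssim\sqrt{\sigma_+}. \tag{11}
$$

We now bound the relative error of $\hat L$. Let $\delta$ be the largest parameter error, and $\delta_b$ the larger of the errors in $b,b'$. Since $b\le q_2\le2b$ and $\hat b\ge1/M$, Lemma 4(a) gives $\hat b\lesssim_Z b_+$ and $\mu_+\lesssim_Z\hat\mu$. By Lemma 4(b),
$$
|\hat d-d|+|\hat r-r|\lesssim e:=\delta/\hat\mu\lesssim_Z(M\mu_+)^{-1/2}.
$$

Set $\tilde q_j=\hat b'\rho^{j-1}+\hat bs_{j-1}$. Then $|\tilde q_j-q_j|\le\delta_bs_j$ and $\tilde q_j\le\hat bs_j$. Also,
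$$
\hat q_{j+1}-\tilde q_{j+1}=\hat\rho(\hat q_j-\tilde q_j)+(\hat\rho-\rho)\tilde q_j,
$$
so $\sum_{j<n}\beta^j|\hat q_j-\tilde q_j|\le(2\delta/\hat\nu)\sum_{j<n}\beta^j\tilde q_j$. The factor $\hat\nu$ cancels on multiplication by $\hat r=\kappa\hat\nu/\hat\mu$. With $Q(n)=\sum_{j<n}\beta^js_j/W(n)$, we obtain
$$
|\hat L(n)-L(n)|\lesssim eL(n)+(e\hat b+r\delta_b)Q(n).
$$

Since $bs_j\le2q_j$ for $j\ge2$, we have $\sigma Q(n)\lesssim L(n)$. Also $Q(n)\lesssim H\lesssim ML(n)$. Hence $Q(n)\lesssim L(n)/\sigma_+$. The bounds on $\sigma$ give
$$
e\lesssim_Z(M\sigma_+)^{-1/2},\qquad e\hat b+r\delta_b\lesssim_Z\sqrt{\sigma_+/M}.
$$
It follows that $|\hat L(n)-L(n)|\le\eta L(n)$ for all $n\le H$, where $\eta\lesssim_Z(M\sigma_+)^{-1/2}$.

If $\eta\le1/2$, then $L(\hat n)-L^\circ\le4\eta L^\circ\lesssim_Z1/H$. If $\eta>1/2$, then $\sigma_+\lesssim_Z1/M$ and
$$
1/\hat n\lesssim\hat L(\hat n)\le(1+\eta)L^\circ\lesssim_Z1/H.
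$$
In that case (11) gives $L(\hat n)\lesssim_Z1/H$.

Either way, (10) is $\lesssim_Z M$. Taking expectations and adding Step 1 proves the theorem. ∎

## Appendix D: Proof of Theorem 3

The regret is always $O(T)$. For each lower bound we fix a policy and compare two consumers who start Alerted. Superscripts on $P_A$ and $I_N$ identify the consumer.

**(i)** Take $a=a'=0$ and $b=1/T$. Let $b'=0$ for consumer $0$ and $b'=K/T$ for consumer $1$, where $K=1+6/\kappa$.

Lemma 1 gives $P_A^0\lesssim\mathrm{Reg}_0+\sqrt T$. The state $N$ is absorbing, and consumer $1$ reaches it no later than consumer $0$ under the natural coupling. Thus $P_A^1\le P_A^0$.

For consumer $1$ we have $d\le-1$. Always offering gives $I_N=0$ and $P_A\ge T/(K+1)$. By Lemma 1,
$$
\mathrm{Reg}_1\ge|d|\big(T/(K+1)-P_A^1\big).
$$
One of the two regrets is therefore $\gtrsim T$.

**(ii)** Take $a'=b'=0$ and $b=K/T$, where $K=2/\kappa$. Let $a=0$ for consumer $0$ and $a=1/2$ for consumer $1$. For consumer $1$, the waits $2$ at $A$ and $1$ at $N$ give future savings
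$$
\frac{\beta^2\big(2-(1-b)\bar\kappa\big)}{1-\beta^2(1-b)}\gtrsim T.
$$

Let $t_1<t_2<\cdots$ be the possibly random times at which the fixed policy offers as long as it keeps finding $A$. For consumer $1$, each of these offers finds $N$ with probability at most $2b$. The policy therefore saves at most $4\,\mathbb E\sum_k\beta^{t_k}$.

For consumer $0$, we have $P_A^0\ge\mathbb E\sum_k\beta^{t_k}(1-b)^{t_k}$. Splitting the sum at time $sT$ gives
$$
\mathbb E\sum_k\beta^{t_k}\le4^{Ks}P_A^0+T\exp(-s).
$$
Again $P_A^0\lesssim\mathrm{Reg}_0+\sqrt T$. Taking $s$ to be a large constant proves the claim.

**(iii)** Put $\alpha=T^{-1/2}$, and make $A_2$ absorbing. Consumer $0$ starts in $A_1$ and switches between $N$ and $A_1$ with probability $\alpha$ under either coupon. Consumer $1$ is the same, except that each offer in $A_1$ first sends it to $A_2$ with probability $\alpha$. Both belong to the stated class. Lemma 1 gives
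$$
I_N^0\lesssim\mathrm{Reg}_0+T^{3/4}. \tag{12}
$$

Couple the consumers until consumer $1$ enters $A_2$. In the run of consumer $0$, let $t_k$ be the time of the $k$th offer finding $A_1$, and $n_k$ the following wait. A run of offers finding $N$ has expected length at most $1/\alpha$. The savings for consumer $1$ are therefore at most
$$
\alpha^{-1}\,\mathbb E\sum_{k\ge1}(1-\alpha)^k\beta^{t_k+n_k}q_{n_k},
$$
where $q_n$ refers to consumer $0$. Since $q_1=\alpha$ and the increments of $q_j$ are at most $\alpha$,
$$
\beta^nq_n\le\alpha+\Big(2\alpha\sum_{j<n}\beta^jq_j\Big)^{1/2}.
$$
Moreover, $\mathbb E\sum_k\beta^{t_k}\sum_{j<n_k}\beta^jq_j\le I_N^0$. By the Cauchy–Schwarz inequality, the savings are at most
$$
\sqrt T\Big(1+\sqrt{2I_N^0}\Big). \tag{13}
$$

An informed retailer can use the wait $n=\lceil1/\alpha\rceil$ at $A_1$ and the wait $1$ at $N$, and stop on finding $A_2$. Let $U$ be its expected discounted number of offers at $N$. Then $q_n\ge1/4$ and
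$$
U=(1-\alpha)\beta^n\Big[q_n\frac{1+\beta\alpha U}{1-\beta+\beta\alpha}+(1-q_n)U\Big]\ge(1-5\alpha)\Big(U+\frac1{8\alpha}\Big).
$$
Hence $U\gtrsim T$. This retailer makes $O(\sqrt T)$ offers in Alerted states in expectation, so it saves $\gtrsim T$. Comparison with (12) and (13) completes the proof. ∎
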